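# Sharp Cardinality Thresholds for the General Identifiability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivva et al. [2022] proved that, under positivity, the interventional distribution $Q[\mathbf S]$ of a single c-component is determined by $m$ given observational or interventional distributions only if it is determined by one of them. We give a sharp quantitative form of this theorem. The *gap* of $Q[\mathbf S]$ is the supremum of the total variation distance between its values in two positive models that agree on the given distributions. If the observed variables have $d\ge 2^m$ states, the gap is always $0$ or $1$. For every fixed $m$ and $2\le d<2^m$, the same graphical criterion decides whether the gap is zero, but the smallest nonzero gap on $n$ variables is $e^{-\Theta(n)}$. Targets of bounded size have a second sharp threshold at $d=2^{\lceil m/2\rceil}$. In particular, two experiments on binary variables can jointly determine an effect to exponential accuracy in every positive model, although each of them alone leaves gap $1$.

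## 1 Introduction

The identification (ID) problem asks whether a causal graph and an observational distribution determine a causal effect [Pearl, 1995]. It was solved by Tian and Pearl [2003], Shpitser and Pearl [2006], and Huang and Valtorta [2008]. Bareinboim and Pearl [2012] added experiments to the input, and Lee et al. [2019] allowed an arbitrary collection of them. This is the general identifiability (gID) problem.

Kivva et al. [2022] solved gID for positive models. Their main theorem says that pooling does not help for a single c-component $\mathbf S$: a collection of distributions identifies $Q[\mathbf S]$ exactly when one of its members does. Kivva et al. [2023] extended the solution to conditional effects. Lee and Shpitser [2020] treat ancestral marginals as inputs, and Kivva et al. [2026] showed that do-calculus is incomplete for arbitrary marginals. Karvanen [2026] gives general tools for extending counterexamples to identifiability.

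These results are qualitative. The completeness proof of Kivva et al. [2022] gives two models that disagree on the target, with no bound on the size of the disagreement. Its variables may also need exponentially many states in the number of experiments. Hence it does not say what happens for variables with a prescribed number of states, and it does not exclude a formula that is always accurate to within $10^{-6}$.

Work on partial identification computes bounds for given data [Balke and Pearl, 1997, Zhang et al., 2022], finds conditions on the distribution that make the bounds narrow [Li et al., 2023], and selects experiments by the worst-case width of the bounds [Maringgele and Etesami, 2026]. We ask how large the worst-case width must be when the graphical criterion fails. We know of no earlier answer, even for ID.

Our contributions are as follows. We strengthen the theorem of Kivva et al. [2022] to explicit lower bounds that cover every number $d\ge2$ of states, and we obtain a zero-one law for $d\ge2^m$. We show that the thresholds $2^m$ and $2^{\lceil m/2\rceil}$ in these bounds are exact (Theorem 1). Below $2^m$, pooling can help approximate identification a great deal (Section 3). Finally, we extend the zero-one law to arbitrary effects at the cost of one more state, and we show that this state is needed in the classical ID problem (Theorem 2).

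## 2 Preliminaries

### 2.1 Terminology

We use the semi-Markovian setting of Kivva et al. [2022]. The causal graph $\mathcal G$ is an acyclic mixed graph on a set $\mathbf V$ of $n$ observed variables. Each bidirected edge $e$ represents a latent variable $U_e$. A structural equation model (SEM) sets
$$V=f_V\big(Pa(V),(U_e)_{e\ni V},\varepsilon_V\big),$$
where $Pa(V)$ is the set of observed parents. All $U_e$ and $\varepsilon_V$ are independent and take values in arbitrary standard Borel spaces. A function may ignore some of its arguments. The random map $R_V=f_V(\cdot,(U_e)_{e\ni V},\varepsilon_V)$ is the *response function* of $V$.

Lowercase letters denote values, $[k]=\{1,\dots,k\}$, and $\mathrm{TV}$ is total variation distance. For $d\ge2$, let $\mathbb M_d^+(\mathcal G)$ be the set of SEMs in which each observed variable has $d$ states and $P(\mathbf v)>0$ for all $\mathbf v$. For $\mathbf A\subseteq\mathbf V$, the distribution obtained by intervening on $\mathbf V\setminus\mathbf A$ is
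$$Q[\mathbf A](\mathbf v)=\mathbb E_{\mathbf U}\prod_{V\in\mathbf A}P(v\mid pa(V),\mathbf U). \tag{1}$$
It is positive because $Q[\mathbf A](\mathbf v)\ge P(\mathbf v)$. The *c-components* of $\mathbf A$ are the components of the induced graph $\mathcal G[\mathbf A]$ under its bidirected edges.

### 2.2 General identifiability

Let $\mathbf S$ be a single c-component. A *hedge* for $\mathbf S$ is a single c-component $\mathbf F\supsetneq\mathbf S$ whose vertices are all ancestors of $\mathbf S$ in $\mathcal G[\mathbf F]$. A union of hedges is a hedge. Thus a set that contains a hedge contains a largest one, called the hedge hull by Akbari et al. [2022].

**Proposition 1** (Tian and Pearl [2003], Shpitser and Pearl [2006], Huang and Valtorta [2008]). *For $\mathbf S\subseteq\mathbf A$, $Q[\mathbf S]$ is determined by $Q[\mathbf A]$ in all positive SEMs if and only if $\mathbf A$ contains no hedge for $\mathbf S$.*

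Let $\mathbb A=\{\mathbf A_1,\dots,\mathbf A_m\}$ be a collection of $m\ge1$ subsets of $\mathbf V$. Two SEMs with the same observed domains *agree on $\mathbb A$* if they have the same $Q[\mathbf A_j]$ for all $j$. An effect is *g-identifiable* if it is equal in any two positive SEMs that agree on $\mathbb A$, whatever their finite observed domains. We call $\mathbf S$ *blocked* if every $\mathbf A_j\supseteq\mathbf S$ contains a hedge for $\mathbf S$.

**Proposition 2** (Kivva et al. [2022], Theorem 1 and Propositions 3–4). *$Q[\mathbf S]$ is g-identifiable if and only if $\mathbf S$ is not blocked. The effect of $\mathbf X$ on $\mathbf Y$ is g-identifiable if and only if no c-component of $\mathbf D$ is blocked, where $\mathbf D$ is the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$.*

### 2.3 The identification gap

**Definition 1** (gap). For disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$, let
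$$\Delta_d(\mathbf X,\mathbf Y)=\sup\ \mathrm{TV}\big(P^{\mathcal M_1}_{\mathbf x}(\mathbf Y),P^{\mathcal M_2}_{\mathbf x}(\mathbf Y)\big).$$
The supremum is over all $\mathbf x$ and all $\mathcal M_1,\mathcal M_2\in\mathbb M_d^+(\mathcal G)$ that agree on $\mathbb A$. We write $\Delta_d[\mathbf S]=\Delta_d(\mathbf V\setminus\mathbf S,\mathbf S)$.

The best worst-case error of an estimator that knows every $Q[\mathbf A_j]$ exactly lies between $\Delta_d/2$ and $\Delta_d$.

**Remark 1.** For a lower bound on $\Delta_d$, positive SEMs with *at most* $d$ states per variable suffice. Indeed, a state can be split into copies that are chosen uniformly by private noise and treated alike by all children. This preserves positivity, agreement on $\mathbb A$, and the distance between the targets.

## 3 On the number of states in g-identifiability

We first describe two graphs in which pooling helps. Fix $m$, $d$ and an integer $N\ge1$, and put
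$$b=md,\qquad K=mN,\qquad L=bK,\qquad \kappa=d^{-2mb}/m.$$

**Example 1** (relay graphs). Take vertices $X,Y,Z_0,\dots,Z_L$ and $W_{i,j}$ for $i\in[L]$, $j\in[m]$, with edges
$$Z_{i-1}\to W_{i,j}\to Z_i,\qquad Z_L\to X\to Y,\qquad X\leftrightarrow Z_0\leftrightarrow Y.$$
So far this is a stretched version of the napkin graph [Pearl and Mackenzie, 2018]. *Layer* $i$ is $\{Z_i,W_{i,1},\dots,W_{i,m}\}$. *Block* $k\in[K]$ consists of layers $(k-1)b+1,\dots,kb$. We complete the graph in two ways.

- In $\mathcal H_1$, every vertex of every block has a bidirected edge to $Y$, and $\mathbf S=\{Y\}$.
- In $\mathcal H_2$, there are new vertices $\mathbf O=\{O_1,\dots,O_K\}$ with $O_k\leftrightarrow Y$. Every vertex of block $k$ has a bidirected edge to $O_k$, and $\mathbf S=\mathbf O\cup\{Y\}$.

In both graphs, let $\mathbf A_j=\mathbf V\setminus\{W_{i,l}:i\in[L],\ l\ne j\}$. The target is $Q[\mathbf S]=P_x(\mathbf S)$. Each $\mathbf A_j$ is itself a hedge for $\mathbf S$, so $\mathbf S$ is blocked.

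Let $P_j=d^{-(m-1)L}Q[\mathbf A_j]$. This is the law of $\mathbf V$ in experiment $j$ when the intervened variables are randomized uniformly. Define
$$\widehat P_j(\mathbf s)=\sum_zP_j(Z_L=z)\,P_j(\mathbf s\mid Z_L=z,X=x).$$
This is adjustment for $Z_L$, which is not a valid identification formula. Nevertheless, few of these $m$ estimates can be far from the truth.

**Proposition 3.** *In either relay graph, for every SEM in $\mathbb M_d^+$, all but at most $\lfloor\log_2d\rfloor$ indices $j$ satisfy*
$$\mathrm{TV}\big(\widehat P_j,P_x(\mathbf S)\big)\le(d+1)e^{-\kappa N}\quad\text{for all }x.$$

The proof is in Section 5. The idea is that a model can bias $\widehat P_j$ only by passing information from $Z_0$ to $Z_L$ through the vertices $W_{i,j}$. All $m$ routes share the vertices $Z_i$, and a variable with $d$ states can reliably carry a bit for at most $\log_2d$ routes. For instance, in $\mathcal H_1$ with $m=3$ and $d=2$, the median of the three numbers $\widehat P_j(y)$ is always within $3e^{-\kappa N}$ of $P_x(y)$.

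## 4 A quantitative criterion for gID

**Theorem 1.** *Let $m\ge1$ and $d\ge2$. Let $\mathcal G$ have $n$ observed variables, let $\mathbb A$ have $m$ members, and let $\mathbf S$ be a single c-component of size $s$. If $\mathbf S$ is not blocked, then $\Delta_d[\mathbf S]=0$. If $\mathbf S$ is blocked, then:*

*(a) $\Delta_d[\mathbf S]\ge2^{-m}(m+1)^{-n}$;*

*(b) $\Delta_d[\mathbf S]\ge2^{-m}(m+1)^{-s}$ if $d\ge2^{\lceil m/2\rceil}$;*

*(c) $\Delta_d[\mathbf S]=1$ if $d\ge2^m$.*

*Both thresholds are exact. There are $C,c>0$, depending only on $m$ and $d$, such that:*

*(d) if $d<2^m$, then for every $N\ge1$ some blocked instance has $n\le CN$ and $\Delta_d[\mathbf S]\le Ce^{-cN}$;*

*(e) if $d<2^{\lceil m/2\rceil}$, the instance in (d) can be chosen with $s=1$.*

For fixed $m$ and $d$, the infimum of the nonzero gaps is therefore as follows.

| Number of states | Graphs with at most $n$ variables | Targets of size at most $s$, in any graph |
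|---|---|---|
| $2\le d<2^{\lceil m/2\rceil}$ | $e^{-\Theta(n)}$ | $0$ |
| $2^{\lceil m/2\rceil}\le d<2^m$ | $e^{-\Theta(n)}$ | $e^{-\Theta(s)}$ |
| $d\ge2^m$ | $1$ | $1$ |

Part (a) already implies the completeness theorem of Kivva et al. [2022], with binary observed variables. Part (c) with $m=1$ shows that each experiment in Example 1, taken alone, leaves gap $1$.

Arbitrary effects obey a similar law.

**Theorem 2.** *If the effect of $\mathbf X$ on $\mathbf Y$ is not g-identifiable, then $\Delta_d(\mathbf X,\mathbf Y)>0$ for all $d\ge2$, and $\Delta_d(\mathbf X,\mathbf Y)=1$ for all $d\ge2^m+1$. For $\mathbb A=\{\mathbf V\}$, the resulting threshold of three states is exact: for every $N\ge1$, some non-identifiable effect on $O(N)$ variables has $\Delta_2(\mathbf X,\mathbf Y)\le6(3/4)^N$.*

Theorem 1 is proved in Section 5 and Theorem 2 in Appendix B.

## 5 Main result: Theorem 1

If $\mathbf S$ is not blocked, the gap is zero by Proposition 1. For (a)–(c), assume that $\mathbf S$ is blocked. The three lemmas used for (d) and (e) are proved in Appendix A.

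Our lower bounds build on the parity models of Shpitser and Pearl [2006] and on the use of separate coordinates for separate hedges by Lee et al. [2019] and Kivva et al. [2022]. Perturbing the uniform distribution through latent variables is also the method of Evans [2018]. We add a cancellation between hedges, a division of the hedges between the two models, and, in (c), rare latent values.

**Hedges and their coefficients.** Let $\mathbb F$ consist of $\mathbf S$ and the largest hedge in each $\mathbf A_j\supseteq\mathbf S$. It has at most $m+1$ members. Define the Möbius coefficients
$$\mu(\mathbf S)=1,\qquad \mu(\mathbf F)=-\sum_{\mathbf F'\in\mathbb F,\ \mathbf F'\subsetneq\mathbf F}\mu(\mathbf F')\quad(\mathbf F\ne\mathbf S).$$
If the sets are listed by size, each hedge at most doubles the sum of the absolute values. Hence $\sum_{\mathbf F}|\mu(\mathbf F)|\le2^m$. Moreover,
$$\sum_{\mathbf F\in\mathbb F,\ \mathbf F\subseteq\mathbf A_j}\mu(\mathbf F)=0\qquad(j\in[m]). \tag{2}$$
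The sum is empty if $\mathbf S\not\subseteq\mathbf A_j$. Otherwise it runs over the members of $\mathbb F$ inside the largest hedge of $\mathbf A_j$, and it vanishes by the definition of $\mu$.

Fix $S_0\in\mathbf S$. For each $\mathbf F\in\mathbb F$, choose a bidirected spanning tree $T_{\mathbf F}$ of $\mathbf F$, with $T_{\mathbf S}\subseteq T_{\mathbf F}$. Let every vertex of $\mathbf F\setminus\mathbf S$ choose one of its children in $\mathbf F$, and let $In_{\mathbf F}(V)$ be the set of vertices that chose $V$. By acyclicity, following these choices always leads into $\mathbf S$.

In both constructions below, the variables of $\mathbf S$ take values in $\{\pm1\}$. We write $\chi=\prod_{V\in\mathbf S}v$.

**Two models for parts (a) and (b).** Put $(h,\ell)=(1,n)$ for (a) and $(h,\ell)=(\lceil m/2\rceil,s)$ for (b). Let $\tau=2^{-m}(m+1)^{-\ell}$. Each $V\notin\mathbf S$ is a vector $(v[1],\dots,v[h])$ of signs. For $V\in\mathbf S$, every $v[p]$ means $v$.

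Divide the hedges in $\mathbb F$ into two groups of size at most $\lceil m/2\rceil$, and add $\mathbf S$ to both. Call the results $\mathbb F_1$ and $\mathbb F_2$. Set $a^1_{\mathbf S}=\tau$ and $a^2_{\mathbf S}=-\tau$. For the hedges in the respective groups, set
$$a^1_{\mathbf F}=2\tau\mu(\mathbf F),\qquad a^2_{\mathbf F}=-2\tau\mu(\mathbf F).$$
Then
$$\sum_{\mathbf F\in\mathbb F_i}|a^i_{\mathbf F}|<2(m+1)^{-\ell}\le1. \tag{3}$$

We construct $\mathcal M_i$ from $\mathbb F_i$. Give each $\mathbf F\in\mathbb F_i$ a position $p(\mathbf F)\in[h]$. In (b), give distinct hedges distinct positions. For each $e\in T_{\mathbf F}$, include an independent uniform sign $\xi_{\mathbf F,e}$ in $U_e$. For $V\in\mathbf F$, define
$$\varphi_{\mathbf F,V}=v[p(\mathbf F)]\prod_{W\in In_{\mathbf F}(V)}w[p(\mathbf F)]\prod_{e\in T_{\mathbf F},\ e\ni V}\xi_{\mathbf F,e}.$$
In the product over $V\in\mathbf F$, every sign except those of $\mathbf S$ occurs twice. Therefore $\prod_{V\in\mathbf F}\varphi_{\mathbf F,V}=\chi$.

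For $V\in\mathbf F\setminus\{S_0\}$, let $\lambda_{\mathbf F,V}=1/(m+1)$, except that in (b) we take $\lambda_{\mathbf F,V}=1$ when $V\notin\mathbf S$. Define $\lambda_{\mathbf F,S_0}$ by $\prod_{V\in\mathbf F}\lambda_{\mathbf F,V}=a^i_{\mathbf F}$. The conditional distributions are
$$P(v\mid pa(V),\mathbf u)=\begin{cases}
\dfrac12\Big(1+\displaystyle\sum_{\mathbf F\in\mathbb F_i}\lambda_{\mathbf F,V}\varphi_{\mathbf F,V}\Big),&V\in\mathbf S,\\[3mm]
\displaystyle\prod_{p=1}^h\frac12\Big(1+\sum_{\mathbf F\in\mathbb F_i:\ V\in\mathbf F,\ p(\mathbf F)=p}\lambda_{\mathbf F,V}\varphi_{\mathbf F,V}\Big),&V\notin\mathbf S.
\end{cases}$$
Each summand is odd in the sign being generated. In each bracket, the absolute values of the weights sum to at most $1$. For $S_0$ this follows from (3), which bounds the sum by $2/(m+1)$. Thus these are valid distributions.

Substitute them into (1) and expand. A term chooses either $1$ or one summand from each bracket. Let $\mathbf B_{\mathbf F}\subseteq\mathbf F\cap\mathbf A$ be the set of vertices at which it chooses the summand of $\mathbf F$. If $\mathbf B_{\mathbf F}$ is neither empty nor $\mathbf F$, some edge $e\in T_{\mathbf F}$ has exactly one endpoint in it. Then $\xi_{\mathbf F,e}$ occurs once and the term has mean zero. Also, $S_0$ has only one bracket and belongs to every $\mathbf F$, so $\mathbf B_{\mathbf F}=\mathbf F$ holds for at most one $\mathbf F$. Hence, for every $\mathbf A\subseteq\mathbf V$,
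$$Q^{\mathcal M_i}[\mathbf A]=2^{-|\mathbf A\cap\mathbf S|-h|\mathbf A\setminus\mathbf S|}\Big(1+\chi\sum_{\mathbf F\in\mathbb F_i,\ \mathbf F\subseteq\mathbf A}a^i_{\mathbf F}\Big). \tag{4}$$

Both models are positive by (3). The difference between the two brackets in (4) is $2\tau\chi\sum_{\mathbf F\in\mathbb F,\,\mathbf F\subseteq\mathbf A}\mu(\mathbf F)$, so the models agree on $\mathbb A$ by (2). Their targets are $2^{-s}(1\pm\tau\chi)$, which are at distance $\tau$. Remark 1 now gives (a) and (b).

**Two models for part (c).** Let $\mathbf X$ be any set that is disjoint from $\mathbf S$ and meets every hedge in $\mathbb F$. Here we need only $\mathbf X=\mathbf V\setminus\mathbf S$, and Appendix B uses the general case. For each hedge $\mathbf F\in\mathbb F$, let $X_{\mathbf F}$ be the last vertex of $\mathbf F\cap\mathbf X$ in a topological order. The chosen children lead from $X_{\mathbf F}$ to a vertex $S_{\mathbf F}\in\mathbf S$ without meeting $\mathbf X$ again.

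Fix $\delta\in(0,1)$. Each $V\notin\mathbf S$ has one sign $v[\mathbf F]$ for each hedge $\mathbf F\in\mathbb F$ that contains it, so it has at most $2^m$ states. For $e\in T_{\mathbf S}$, keep the uniform signs $\xi_{\mathbf S,e}$. For each hedge $\mathbf F$ and $e\in T_{\mathbf F}\setminus T_{\mathbf S}$, let $\xi_{\mathbf F,e}$ be an independent *rare sign*, equal to $-1$ with probability $\delta$. For $V\in\mathbf F$, put
$$\sigma_{\mathbf F}(V)=\prod_{W\in In_{\mathbf F}(V)}w[\mathbf F]\prod_{e\in T_{\mathbf F}\setminus T_{\mathbf S},\ e\ni V}\xi_{\mathbf F,e}.$$
In both models, the variables outside $\mathbf S$ obey
$$v[\mathbf F]=\sigma_{\mathbf F}(V)\qquad(V\in\mathbf F\setminus\mathbf S). \tag{5}$$

Call $V\in\mathbf S$ *active* if, for every hedge $\mathbf F\in\mathbb F$, we have $\sigma_{\mathbf F}(V)=-1$ exactly when $V=S_{\mathbf F}$. For $V\in\mathbf S$, let
$$P(v\mid pa(V),\mathbf u)=\tfrac12\big(1+(1-\delta)\,\omega_V\,\mathbb 1\{V\text{ active}\}\,\varphi_{\mathbf S,V}\big). \tag{6}$$
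Here every $\omega_V$ equals $1$, except that $\omega_{S_0}=-1$ in $\mathcal M_2$.

To check positivity, note that each component of the forest $T_{\mathbf F}\setminus T_{\mathbf S}$ on $\mathbf F$ contains exactly one vertex of $\mathbf S$. Root it there. For any $\mathbf v$, we can solve (5) for the rare signs from the leaves upward, using at each vertex its edge toward the root. The solution has positive probability, and (6) is positive.

To check agreement, fix $\mathbf v$ and the rare signs, and average over the signs $\xi_{\mathbf S,e}$. As in (4), the factors of $\mathbf A\cap\mathbf S$ in (1) contribute
$$2^{-|\mathbf A\cap\mathbf S|}\big(1\pm(1-\delta)^s\chi\,\mathbb 1\{\mathbf S\subseteq\mathbf A\text{ and all of }\mathbf S\text{ is active}\}\big).$$
If $\mathbf S\subseteq\mathbf A\in\mathbb A$, then $\mathbf A$ contains a hedge $\mathbf F\in\mathbb F$, and the remaining factors vanish unless (5) holds for $\mathbf F$. Multiplying these equations gives $\prod_{V\in\mathbf S}\sigma_{\mathbf F}(V)=1$. If all of $\mathbf S$ were active, this product would be $-1$. So the models agree on $\mathbb A$.

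Finally, let $\mathbf x$ set coordinate $\mathbf F$ of $X_{\mathbf F}$ to $-1$ for each hedge $\mathbf F$, and set all other coordinates to $1$. The event $\Omega$ that all rare signs equal $1$ has probability at least $1-mn\delta$. Under $do(\mathbf x)$ and on $\Omega$, a vertex of $\mathbf F\setminus\mathbf S$ has $v[\mathbf F]=-1$ exactly when it lies on the path from $X_{\mathbf F}$ to $S_{\mathbf F}$. Hence all of $\mathbf S$ is active, and $\mathbb E_{\mathbf x}[\chi\mid\Omega]=\pm(1-\delta)^s$ in the two models. Letting $\delta\to0$ proves (c).

**From experiments to random maps.** We turn to the relay graphs and label the states by $[d]$. We represent each experiment by a composition of random maps and show that it is likely to be constant. Such coalescence also underlies the sampling method of Propp and Wilson [1996].

For each $i,j$ and $w\in[d]$, let $\pi_{i,j}(w)$ be uniform among the vectors in $[d]^m$ whose $j$th entry is $w$. These vectors are independent of each other and of the SEM. In experiment $j$, give the intervened variables in layer $i$ the values listed in $\pi_{i,j}(W_{i,j})$. These values are uniform given the exogenous variables and the earlier layers, so the resulting law is $P_j$. In this representation,
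$$Z_i=\big(R_{Z_i}\circ\pi_{i,j}\circ R_{W_{i,j}}\big)(Z_{i-1}).$$

Let $\Psi_{k,j}$ be the composition of these maps over block $k$. The maps $\Psi_{1,j},\dots,\Psi_{K,j}$ are independent, and their composition $\Psi_j$ satisfies $Z_L=\Psi_j(Z_0)$. Call $j$ *good* for the SEM if at least $N$ blocks $k$ satisfy $P(\Psi_{k,j}\text{ is constant})\ge\kappa$.

**Lemma 1.** *At most $\lfloor\log_2d\rfloor$ indices are not good.*

The next lemma bounds the error of adjustment.

**Lemma 2.** *Let $Z$ take values in $[d]$, and let $X=R(Z)$, where the random function $R$ is determined by a random variable $B$. Suppose that $P(Z=z,X=x)>0$ for all $z$. Let $H$ and $q=(q_z)_{z\in[d]}$ have entries in $[0,1]$. Suppose that $(H,q)$ is independent of $B$ and that $P(Z=z\mid H,q,B)\ge q_z$ for all $z$. Then, with $\rho=1-\mathbb E\sum_zq_z$,*
$$\Big|\sum_zP(Z=z)\,\mathbb E[H\mid Z=z,X=x]-\mathbb EH\Big|\le(d+1)\rho.$$

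Take $Z=Z_L$, $R=R_X$ and $B=(U_{X\leftrightarrow Z_0},\varepsilon_X)$. Let $\mathbf S_x$ be the value of $\mathbf S$ under $do(x)$, which equals $\mathbf S$ on the event $X=x$. For any function $g$ with values in $[0,1]$, put $H=g(\mathbf S_x)$ and $q_z=\mathbb 1\{\Psi_j\equiv z\}$. These are functions of randomness independent of $B$, and $q_z=1$ forces $Z_L=z$.

If one block map is constant, then so is $\Psi_j$. For good $j$, therefore, $\rho\le(1-\kappa)^N$. Writing $\langle g,\nu\rangle=\sum_{\mathbf s}g(\mathbf s)\nu(\mathbf s)$, we obtain
$$\big|\langle g,\widehat P_j-P_x\rangle\big|\le(d+1)e^{-\kappa N}\qquad(j\text{ good}). \tag{7}$$
Together with Lemma 1, this proves Proposition 3.

**A single outcome: part (e).** If $d<2^{\lceil m/2\rceil}$, then $2\lfloor\log_2d\rfloor<m$. Any two SEMs on $\mathcal H_1$ therefore have a common good index $j$. If they agree on $\mathbb A$, they have the same $\widehat P_j$. Thus (7) gives $\Delta_d[\{Y\}]\le2(d+1)e^{-\kappa N}$. The graph has $(m+1)L+3$ vertices, which is linear in $N$.

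**Many outcomes: part (d).** If we know only that $d<2^m$, each SEM has a good index, but two SEMs need not share one. The additional outcomes in $\mathcal H_2$ overcome this difficulty. Put $\kappa'=2^{-d}d^{-4}\kappa^2$ and $\eta=(d+1)e^{-\kappa'N}$.

**Lemma 3.** *Let $\mathcal M,\mathcal M'\in\mathbb M_d^+(\mathcal H_2)$ agree on $\mathbb A$, and let $j$ be good for $\mathcal M'$. Then $g(\mathbf o,y)=P_x^{\mathcal M}(y\mid\mathbf o)$ satisfies $|\langle g,\widehat P_j-P_x^{\mathcal M}\rangle|\le\eta$.*

Let $\mathcal M_1,\mathcal M_2$ agree on $\mathbb A$. Write $P^i=P_x^{\mathcal M_i}(\mathbf S)$ and $g_i(\mathbf o,y)=P^i(y\mid\mathbf o)$. Choose $j$ good for $\mathcal M_2$. Apply Lemma 3 to $\mathcal M_1$ and (7) to $\mathcal M_2$, both with $g_1$. This gives $|\langle g_1,P^1-P^2\rangle|\le2\eta$. By symmetry, the same bound holds for $g_2$.

The variables $\mathbf O$ have no observed parents. Their law $p(\mathbf o)$ is therefore a marginal of the given distributions and is common to both models. Hence
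$$\sum_{\mathbf o,y}p(\mathbf o)\big(g_1(\mathbf o,y)-g_2(\mathbf o,y)\big)^2=\langle g_1-g_2,P^1-P^2\rangle\le4\eta.$$
By the Cauchy–Schwarz inequality,
$$\mathrm{TV}(P^1,P^2)\le\sqrt{d\eta}\le(d+1)e^{-\kappa'N/2}.$$
Since $\mathcal H_2$ has $(m+1)L+K+3$ vertices, this proves (d) and completes the proof of Theorem 1. $\square$

## 6 Conclusion

The criterion of Kivva et al. [2022] decides exact identifiability for every number of states, but what its failure implies depends on that number. With at least $2^m$ states, a blocked target has the largest possible gap. With fewer states, pooling can make the gap exponentially small.

Our upper bounds concern particular graphs, and their constants are small and not optimized. We do not determine the gap of a given instance below the threshold. For arbitrary effects and $m\ge2$, our results place the threshold of the zero-one law at $2^m$ or $2^m+1$, and we leave open which is correct.

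# Appendix

## A Technical proofs

**Proof of Lemma 1.** We show that every $J\subseteq[m]$ with $2^{|J|}>d$ contains a good index.

Fix a block, condition on its response functions, and reveal the maps $\pi_{i,j}$ one layer at a time. For $j\in J$, let $I_j$ be the image of $[d]$ under the layers revealed so far in experiment $j$. The sizes $|I_j|$ never increase.

Suppose that all these sizes are at least two before layer $i$. We claim that one of them decreases with conditional probability at least $d^{-2m}$. This is certain if some $R_{W_{i,j}}$ is not injective on $I_j$.

Otherwise, choose a two-element set $D_j\subseteq R_{W_{i,j}}(I_j)$ for each $j\in J$, and put $D_j=\{1\}$ for $j\notin J$. The product $\prod_jD_j$ has more than $d$ elements. Hence it contains distinct vectors $\mathbf w,\mathbf w'$ with $R_{Z_i}(\mathbf w)=R_{Z_i}(\mathbf w')$. They differ in some coordinate $j\in J$. With probability $d^{-2(m-1)}$, both $\pi_{i,j}(w_j)=\mathbf w$ and $\pi_{i,j}(w_j')=\mathbf w'$. In that case $|I_j|$ decreases, which proves the claim.

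Initially $\sum_{j\in J}|I_j|\le md=b$. So with probability at least $d^{-2mb}$, some $I_j$ is a singleton at the end of the block. Remove the conditioning. By a union bound, some $j\in J$ has $P(\Psi_{k,j}\text{ is constant})\ge\kappa$. There are $mN$ blocks, so one $j\in J$ has this property for at least $N$ of them. $\square$

**Proof of Lemma 2.** The hypothesis gives
$$q_z\le P(Z=z\mid H,q,B)\le q_z+1-\sum_{z'}q_{z'}.$$
Let $E_z=\{R(z)=x\}$. This event is determined by $B$, so conditioning on it leaves the law of $(H,q)$ unchanged. Put $r_z=\mathbb Eq_z$ and $r_z'=\mathbb E[q_zH]\le r_z$. Then
$$P(Z=z)\ge r_z,\qquad \mathbb E[H\mathbb 1\{Z=z\}\mid E_z]\ge r_z',\qquad 0<P(Z=z\mid E_z)\le r_z+\rho.$$
Since $\{Z=z,X=x\}=\{Z=z\}\cap E_z$,
$$P(Z=z)\,\mathbb E[H\mid Z=z,X=x]\ge\frac{r_zr_z'}{r_z+\rho}\ge r_z'-\rho.$$
Also $\sum_zr_z'\ge\mathbb EH-\rho$. Summing over $z$ gives one side of the inequality. Replacing $H$ by $1-H$ gives the other. $\square$

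**Proof of Lemma 3.** We omit the index $j$ from the maps. The map $\Psi_k$ is independent of its input, so
$$P(\Psi_k(z)=z')=P_j(Z_{kb}=z'\mid Z_{(k-1)b}=z).$$
This probability is therefore the same in both SEMs. Since $j$ is good for $\mathcal M'$, we can mark $N$ blocks $k$ that each have a state $z_k^*$ with
$$P(\Psi_k(z)=z_k^*)\ge\kappa/d\quad\text{for all }z. \tag{8}$$
From now on we work in $\mathcal M$.

*The variable $H$.* Let $U_k$ be the latent variable on $O_k\leftrightarrow Y$, and write $U=(U_1,\dots,U_K)$. Let $\Xi$ consist of $B$, $U_{Z_0\leftrightarrow Y}$, $\varepsilon_{Z_0}$ and $\varepsilon_Y$. Using fresh independent randomness, draw $U_k'$ from the conditional law of $U_k$ given $O_k$. The tuples $(\Psi_k,O_k,U_k,U_k')$ for $k\in[K]$, together with $\Xi$, are mutually independent. Moreover, $\Psi_k$ is independent of $U_k$.

The variable $Y_x=R_Y(x)$ is a function of $U$, $U_{Z_0\leftrightarrow Y}$ and $\varepsilon_Y$. Put
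$$\gamma(y\mid u)=P(Y_x=y\mid U=u),\qquad H=\gamma(Y_x\mid U').$$
Since $\Xi$ is independent of $(U,\mathbf O)$, we have $\mathbb E[\gamma(y\mid U)\mid\mathbf O]=g(\mathbf O,y)$. Given all the original randomness, $U'$ has the law of $U$ given $\mathbf O$. So the conditional mean of $H$ given that randomness is $g(\mathbf O,Y_x)$. The left side of Lemma 2 for this $H$ is therefore $|\langle g,\widehat P_j-P_x^{\mathcal M}\rangle|$.

*The vector $q$.* Define random stochastic matrices
$$M_k(z,z')=P(\Psi_k(z)=z'\mid U_k,U_k'),\qquad \Pi=M_1\cdots M_K,$$
and let $q_z=\min_w\Pi(w,z)$. Given $(U,U',\Xi)$, the value $Z_0$ is fixed and the maps $\Psi_k$ are independent. Hence
$$P(Z_L=z\mid U,U',\Xi)=\Pi(Z_0,z)\ge q_z.$$
The variables $H,q,B$ are functions of $(U,U',\Xi)$, and $(H,q)$ is independent of $B$. So Lemma 2 applies, and it remains to show that $\rho\le e^{-\kappa'N}$.

*The bound on $\rho$.* We use Doeblin's classical argument. Put $\alpha_k=\min_zM_k(z,z_k^*)$ for marked blocks and $\alpha_k=0$ for the others. Each $M_k$ is a mixture of a stochastic matrix with identical rows, with weight $\alpha_k$, and another stochastic matrix. A product of stochastic matrices has identical rows if one factor does. Expanding $\Pi$ therefore gives
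$$1-\sum_zq_z\le\prod_k(1-\alpha_k).$$
The $\alpha_k$ are independent, so it suffices to prove $\mathbb E\alpha_k\ge\kappa'$ for each marked block.

Let $\nu$ be the law of $U_k$, and write $P(o\mid u)=P(O_k=o\mid U_k=u)$. Given $O_k=o$, the variable $U_k'$ has density $P(o\mid u')/P(o)$ with respect to $\nu$. Consequently,
$$\mathbb E\alpha_k=\iint\min_z\sum_oP(\Psi_k(z)=z_k^*,O_k=o\mid U_k=u)\,\frac{P(o\mid u')}{P(o)}\,\nu(du)\,\nu(du').$$

Put $\theta=\kappa/d^2$ and $\Lambda(u)=\{o:P(o\mid u)\ge\theta\}$. By (8) and the independence of $\Psi_k$ and $U_k$, for almost every $u$ and every $z$ there is an $o$ for which the first factor in the sum is at least $\theta$. This $o$ belongs to $\Lambda(u)$. Thus the integrand is at least $\theta^2$ whenever $\Lambda(u)=\Lambda(u')$.

The function $\Lambda$ takes at most $2^d$ values. By the Cauchy–Schwarz inequality, the set where $\Lambda(u)=\Lambda(u')$ has $\nu\otimes\nu$ measure at least $2^{-d}$. Hence $\mathbb E\alpha_k\ge2^{-d}\theta^2=\kappa'$. $\square$

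## B Arbitrary causal effects: proof of Theorem 2

Let $\mathbf D$ be as in Proposition 2, and let $\mathbf S$ be a blocked c-component of $\mathbf D$. Every hedge for $\mathbf S$ meets $\mathbf X$. Otherwise it would lie in $\mathbf D$, and $\mathbf S$ would not be a c-component of $\mathbf D$. We keep the notation $\mathbb F,\mu,T_{\mathbf F},In_{\mathbf F},S_0$ of Section 5.

Let each vertex of $\mathbf D\setminus\mathbf Y$ select one child in $\mathbf D$. Below, every state of a variable in $\mathbf D$ has a sign $\operatorname{sgn}(v)$. Let $c_V$ be the product of the signs of the vertices that selected $V$, and put $\psi_V=\operatorname{sgn}(v)\,c_V$. Each sign outside $\mathbf Y$ occurs twice in the following product, so
$$\prod_{V\in\mathbf D}\psi_V=\prod_{V\in\mathbf Y}\operatorname{sgn}(v). \tag{9}$$

### B.1 More than $2^m$ states

Start with the models and the value $\mathbf x$ constructed for Theorem 1(c). On $\mathbf S$, let $\operatorname{sgn}(v)=v$, and replace $\varphi_{\mathbf S,V}$ in (6) by $c_V\varphi_{\mathbf S,V}$.

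Under $do(\mathbf x)$ and on $\Omega$, each $V\in\mathbf D\setminus\mathbf S$ takes a fixed value $v^*$. Split only this state into two copies, with signs $1$ and $-1$, and give the other states sign $1$. When $v^*$ is generated, choose the copy with sign $c_V$ with probability $1-\delta$. The functions $\sigma_{\mathbf F}$ ignore the copy. Every variable now has at most $2^m+1$ states.

The new factors in (1) are positive, depend only on $\mathbf v$, and are common to both models. The arguments for positivity and agreement therefore still hold, with $\chi$ replaced by $\chi\prod_{V\in\mathbf S}c_V$.

Under $do(\mathbf x)$, with probability tending to one as $\delta\to0$, we have $\psi_V=1$ on $\mathbf D\setminus\mathbf S$ and $\omega_Vc_V\varphi_{\mathbf S,V}=1$ on $\mathbf S$. Multiplying these equations and using (9) gives $\prod_{V\in\mathbf Y}\operatorname{sgn}(v)=\omega_{S_0}$. This value differs between the two models, so the gap is $1$.

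### B.2 Binary variables

Let all observed variables be signs, with $\operatorname{sgn}(v)=v$. Define base distributions $k_V(v\mid pa(V))=\frac12(1+\frac12\psi_V)$ on $\mathbf D$, and $k_V=\frac12$ elsewhere.

For $\mathbf F\in\mathbb F$, $\mathbf t\in\{\pm1\}^{\mathbf F\setminus\mathbf S}$ and $V\in\mathbf F$, let
$$g_{\mathbf F,\mathbf t,V}=\Big(\prod_{W\in In_{\mathbf F}(V)}t_W\mathbb 1\{w=t_W\}\Big)\cdot\begin{cases}\psi_V,&V\in\mathbf S,\\ v\,k_V(t_V\mid pa(V)),&V\notin\mathbf S.\end{cases}$$
Each of these functions is odd in $v$. Their product over $V\in\mathbf F$ vanishes unless $\mathbf t$ agrees with $\mathbf v$, and so
$$\sum_{\mathbf t}\prod_{V\in\mathbf F}g_{\mathbf F,\mathbf t,V}=\prod_{V\in\mathbf S}\psi_V\prod_{V\in\mathbf F\setminus\mathbf S}k_V.$$

Give each pair $(\mathbf F,\mathbf t)$ its own independent uniform signs on the edges of $T_{\mathbf F}$, and set
$$P(v\mid pa(V),\mathbf u)=k_V+\sum_{\mathbf F\ni V}\sum_{\mathbf t}\lambda_{\mathbf F,V}\,g_{\mathbf F,\mathbf t,V}\prod_{e\in T_{\mathbf F},\ e\ni V}\xi_{\mathbf F,\mathbf t,e}.$$
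Here $\lambda_{\mathbf F,V}=\lambda$ for $V\ne S_0$, and $\lambda_{\mathbf F,S_0}=\tau\mu(\mathbf F)\lambda^{1-|\mathbf F|}$. Since $k_V\ge\frac14$, these are positive distributions if first $\lambda>0$ and then $|\tau|$ are small enough.

As in the proof of (4), a term with nonzero mean uses either no pair $(\mathbf F,\mathbf t)$ or a single pair at all vertices of $\mathbf F$. Hence
$$Q[\mathbf A]=\prod_{V\in\mathbf A}k_V+\tau\prod_{V\in\mathbf S}\psi_V\prod_{V\in\mathbf A\setminus\mathbf S}k_V\sum_{\mathbf F\in\mathbb F,\ \mathbf F\subseteq\mathbf A}\mu(\mathbf F).$$
By (2), the given distributions do not depend on $\tau$.

For $\mathbf A=\mathbf V\setminus\mathbf X$, the last sum equals $1$. The map from the values of $\mathbf D$ to $(\psi_V)_{V\in\mathbf D}$ is a bijection, as one sees in topological order. Summing in these coordinates shows that the mean of (9) under $do(\mathbf x)$ is an affine function of $\tau$ with slope $2^{|\mathbf S|-|\mathbf D\setminus\mathbf S|}\ne0$. Thus $\Delta_2(\mathbf X,\mathbf Y)>0$, and Remark 1 covers larger $d$.

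### B.3 A small gap in the classical ID problem

Let $L=2N$ and let all observed variables be binary. The directed edges are
$$Z_*\to Z_0,\qquad Z_{i-1}\to W_i\to Z_i,\qquad C_i\to Z_i\qquad(i\in[L]),$$
$$S_1\to C_1,\qquad Z_{i-1}\to C_i\quad(2\le i\le L),\qquad Z_L\to X\to S_2.$$
The bidirected edges are $X\leftrightarrow Z_0\leftrightarrow S_1\leftrightarrow S_2$, together with edges from $Z_*$ to $S_1$ and to all $W_i,Z_i$ with $i\in[L]$. Take
$$\mathbb A=\{\mathbf V\},\qquad \mathbf X=\{X,W_1,\dots,W_L\},\qquad \mathbf Y=\{Z_L,S_2\}.$$

The c-components of $\mathbf D$ are $\mathbf S=\{S_1,S_2\}$ and the singletons $\{C_i\},\{Z_i\}$ for $i\in[L]$. The set $\mathbf F=\mathbf V\setminus\{C_1,\dots,C_L\}$ is a hedge for $\mathbf S$, so the effect is not identifiable.

However, $Q[C_i]$, $Q[S_2]$ and $Q[Z_i]$ are identifiable, because their sets have no hedges:

- $C_i$ has no bidirected edge, so it belongs to no hedge.
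- A hedge for $\{S_2\}$ would contain $S_1$, and hence its only child $C_1$.
- A hedge for $\{Z_i\}$ would contain $Z_*$, hence its only child $Z_0$, and hence $X$ or $S_1$. But $X$ is not an ancestor of $Z_i$, and $S_1$ would again force $C_1$.

Fix $\mathbf x=(x,w_1,\dots,w_L)$. The target is
$$P_{\mathbf x}(z_L,s_2)=\sum_{s_1}P_x(s_1,s_2)\,\Gamma(s_1,z_L).$$
Here $\Gamma$ is the product of the $2\times2$ stochastic matrices $Q[C_1],Q[Z_1],\dots,Q[C_L],Q[Z_L]$, evaluated at $W_i=w_i$. It is identifiable. Let $\beta_i$ be the total variation distance between the two rows of the matrix $Q[Z_i]$. The numbers $\beta_i$ are identifiable too, so two SEMs with the same $P(\mathbf V)$ fall into the same one of the following cases.

*First case: at least $N$ of the $\beta_i$ are at most $1/2$.* The distance between the rows of a $2\times2$ stochastic matrix is the absolute value of its determinant. The rows of $\Gamma$ are therefore within $2^{-N}$ of each other. The target is then within $2^{-N}$ of the product of the first row of $\Gamma$ and $Q[S_2]$, which is identifiable.

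*Second case: more than $N$ of the $\beta_i$ exceed $1/2$.* The distribution $Q[\mathbf F]=P(\mathbf V)/\prod_iQ[C_i]$ is identifiable. It gives the law of the experiment in which the $C_i$ are randomized uniformly. Represent this experiment by $C_i=\pi_i(W_i)$, with independent uniformly random functions $\pi_i$.

With probability at least $\beta_i$, the function $R_{Z_i}(\cdot,w_i)$ takes both values. Given such a response function, $w\mapsto R_{Z_i}(\pi_i(w),w)$ is constant with probability $1/2$. The maps from $Z_{i-1}$ to $Z_i$ are independent, so their composition $\Psi$ is constant except with probability at most $(3/4)^N$.

Apply Lemma 2 with $Z=Z_L$, $B=(U_{X\leftrightarrow Z_0},\varepsilon_X)$, $q_z=\mathbb 1\{\Psi\equiv z\}$, and $H$ any $[0,1]$-valued function of $(S_1,R_{S_2}(x))$. It shows that $P_x(S_1,S_2)$ is within $3(3/4)^N$ of an identifiable distribution. Applying $\Gamma$ does not increase this distance.

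In both cases, the targets of two SEMs with the same observational distribution are within $6(3/4)^N$ of each other. $\square$
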